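# Dimension by de-correlation: Slow modes of attractor networks with heterogeneous grid cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid cells within a module differ slightly in spacing and orientation, and the resulting de-correlation of population activity has been proposed as a code for distance. Whether a continuous attractor network can maintain this code was left open. We answer the question for rate networks with bounded weights, fixed tuning shape and small heterogeneity. If only spacing and orientation vary, every large network that holds the code accurately has at least about $2/\langle C^2\rangle$ slow modes, on average over positions away from the walls. Here $\langle C^2\rangle$ is a mean squared correlation between positions. De-correlation well above an explicit error level therefore excludes a two-dimensional attractor. When spacing and orientation have a bounded joint density, the number of slow modes grows at least in proportion to the area of a circular arena, and we find the sharp constant for a log-uniform distribution. Input from other cells lowers the bound by at most its rank. Variability in ellipticity changes the answer. We construct finite networks, with an arbitrarily small share of their variability in ellipticity, that hold the code exactly over the whole plane on an attracting four-dimensional torus. For small heterogeneity, no weights give these cells a lower dimension. Large populations with any nondegenerate Gaussian heterogeneity can likewise be held to any accuracy, in any bounded arena, with at most four slow modes.

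## Author Summary

Grid cells are thought to be held in register by recurrent connections that undo every perturbation except a change of position. Recordings suggest that the cells of a module have slightly different lattices. They therefore drift out of register as an animal travels, which could signal how far it has gone. We prove that, in standard network models and large environments, these two ideas conflict if the lattices differ only in size and orientation. The more the population de-correlates, the more perturbations the network fails to undo. If the lattices also differ slightly in shape, suitable connections can undo all but four.

## 1 Introduction

Grid cells fire on triangular lattices [1] and are grouped into modules [2]. The standard model of a module is a continuous attractor network (CAN), whose stable states form a two-dimensional torus [3, 4]. All cells of such a network have the same lattice. Redman et al. (2025), however, reported small and reproducible differences in spacing and orientation within modules [5]. Dasbehera et al. (2025) showed that these differences make the population vector de-correlate gradually, so that one module can encode distances of several meters [6]. They asked whether a CAN can exist with such cells, and how a two-dimensional attractor could maintain the heterogeneity.

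Existing theory does not settle this. Networks with irregular tuning curves can support approximate or limiting CANs [7, 8], and approximate CANs are described by slow manifolds [9]. In those models the cells are tuned to a common ring or torus, which cells with different lattices need not share. Representation theory explains why exact path integrators split into modules with few frequencies [10, 11], but does not bound the stability of an approximate network in a finite arena. Coupling between different spacings has been studied in particular architectures [12, 13]. We know of no earlier bound that applies to every weight matrix, and of no exact attractor of bounded dimension that holds arbitrarily many nearby lattices.

Here we provide both. First, we show that heterogeneity enlarges the family of nearly stationary states from two dimensions to four (Sec. 2.2). Next, we bound the number of slow modes in terms of the de-correlation itself, when only spacing and orientation vary (Sec. 2.3). We then show that variability in ellipticity permits an exact four-dimensional attractor (Sec. 2.4). Finally, we establish the same contrast for randomly sampled populations, and show that the lower bound is asymptotically attained (Sec. 2.5). All proofs are in Sec. 4.

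## 2 Results

### 2.1 A network model of a heterogeneous module

Let $\Lambda$ be a triangular lattice of spacing $\lambda$, with reciprocal lattice $\Lambda^*$. We choose units in which $\lambda=4\pi/\sqrt3$ and identify the plane with $\mathbb C$. The shortest nonzero vectors of $\Lambda^*$ are then $\pm K_j$, where $K_j=\omega^j$, $\omega=e^{2\pi i/3}$ and $j=1,2,3$.

At position $x$, cell $i\in\{1,\dots,N\}$ should have input and firing rate

$$u_i(x)=f_i(x+E_ix),\qquad r_i(x)=g_i(x+E_ix),\qquad g_i=F_i\circ f_i. \tag{1}$$

The profile $f_i$ is Lipschitz and $\Lambda$-periodic, and includes the cell's phase. The activation function $F_i$ is Lipschitz, and differentiable at $u_i(x)$ for almost every $x$. The real $2\times2$ matrix $E_i$ describes the heterogeneity, and can be written

$$E_ix=z_ix+w_i\bar x .$$

The *shear* $w_i$ makes the lattice elliptical. The model of [6] has $w_i=0$ and $1+z_i=(\lambda/\lambda_i)e^{-i\theta_i}$, for spacing $\lambda_i$ and orientation $\theta_i$. Our lower bounds assume $\|E_i\|\le1/4$.

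With the animal at rest, the network obeys

$$\dot u=V(u)=-u+WF(u)+b, \tag{2}$$

where $W$ is any real matrix and $b$ is constant. We write $\|v\|^2=N^{-1}\sum_i|v_i|^2$, and $\|W\|$ for the operator norm. In a bounded open arena $\Omega$, the network holds the code with error $\varepsilon$, defined by

$$e(x)=V(u(x)),\qquad \varepsilon^2=\operatorname{avg}_{\Omega}\big(\|e\|^2+\|\nabla e\|^2\big).$$

An exact CAN has $\varepsilon=0$.

Let $J(x)=-I+W\operatorname{diag}(F_i'(u_i(x)))$ be the Jacobian. The number of *slow modes*, $n_\gamma(x)$, is the number of singular values of $J(x)$ that are at most $\gamma$. This count constrains the dimension of an attractor even when $J$ is not normal. Indeed, suppose that $\|e^{tJ}v\|\le Ae^{-\gamma't}\|v\|$ on an invariant subspace of codimension $d$. Then $v=-\int_0^\infty e^{tJ}Jv\,dt$ on that subspace, so $n_\gamma\le d$ for $\gamma<\gamma'/A$.

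The lower bounds involve one error level. Fix a radius $\rho>0$ and an even integer $p\ge2$. Let $\Omega'$, assumed nonempty, consist of the points of $\Omega$ farther than $\rho+2p\lambda/\sqrt3$ from its boundary. Put $\beta^2=\operatorname{avg}_{\Omega'}\|\nabla u\|^2$, assumed positive, and

$$\alpha_f^2=\frac1N\sum_i\sum_{K\in\Lambda^*}\big(1+|K+E_i^TK|^2\big)\,|\hat f_i(K)|^2\,\min\{2,(4|E_i^TK|)^p\}^2 .$$

Define $\alpha_g$ in the same way. The error level is

$$\eta=\sqrt{\frac{|\Omega|}{|\Omega'|}}\;\frac{\varepsilon+\alpha_f+\|W\|\alpha_g}{\beta}. \tag{3}$$

The terms $\alpha_f$ and $\alpha_g$ measure how far heterogeneity mixes different harmonics. Suppose that all cells have translates of the same input and rate profiles, and that $\|E_i\|\le\delta$. Then both terms tend to zero with $\delta$, by dominated convergence. This includes threshold-linear cells. For smooth profiles both are $O(\delta^p)$.

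### 2.2 Heterogeneity adds two dimensions

Consider the states

$$U_i(x,y)=f_i\big(x+E_i(x+y)\big).$$

For $R\in\Lambda$ we have $U(x,R)=u(x+R)$. Thus $y$ is the displacement that a de-correlation code reads out, now allowed to vary independently of the common grid phase. It is the analogue of a phason in an incommensurate crystal [14].

**Theorem 1.** *For every network (2) and every $|y|\le\rho$,*

$$\operatorname{avg}_{x\in\Omega'}\|V(U(x,y))\|^2\le\beta^2\eta^2 .$$

*Suppose also that $\varepsilon=0$, and that $f_i,g_i$ are trigonometric polynomials whose frequencies satisfy $4|E_i^TK|<1$. Then $U(x,y)$ is a fixed point for all $x,y\in\mathbb R^2$, whatever the size of $\Omega$.*

The tangent vectors of this family have entries $(y_0+E_iy_1)\cdot\nabla f_i$, with $y_0,y_1\in\mathbb R^2$. They span four dimensions provided that the slopes of the cells of each lattice span the plane, and that no nonzero $y_1$ has $E_iy_1$ independent of $i$. Up to the error level, the network therefore exerts no restoring force on the distance signal.

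### 2.3 De-correlation forces slow modes when only spacing and orientation vary

Now let all $w_i=0$. Define

$$H(z)=\operatorname{avg}_{|\xi|\le\rho}e^{i\operatorname{Re}(z\xi)},\qquad D=\frac{\beta^4}{\operatorname{avg}_{\Omega'}N^{-2}\sum_{i,l}H(z_i-z_l)^2(\nabla u_i\cdot\nabla u_l)^2}.$$

The number $D$ depends on the tuning curves and not on the weights.

To interpret it, suppose that the $z_i$ are sampled from a distribution $\mu$. Let $\tilde\mu$ be the probability distribution proportional to $|1+z|^2\mu$, which differs from $\mu$ by a factor $1+O(\delta)$. Put

$$C(y)=\int e^{i\operatorname{Re}(zy)}\,d\tilde\mu(z),\qquad \langle C^2\rangle=\operatorname{avg}_{|y|,|y'|\le\rho}|C(y-y')|^2 .$$

The function $C$ is the de-correlation envelope of one plane wave. For three-cosine tuning, the mean-subtracted population vector correlation at a lattice displacement $R$ is $\frac13\sum_j\operatorname{Re}C(\bar K_jR)$, with $\mu$ in place of $\tilde\mu$.

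**Theorem 2.** *Suppose that only spacing and orientation vary.*

*(a) For every network (2) and every $\gamma>\eta$,*

$$\operatorname{avg}_{\Omega'}n_\gamma\ \ge\ \big(1-\eta^2/\gamma^2\big)^2D. \tag{4}$$

*(b) Let the cells be sampled independently, with a common nonconstant profile of threefold symmetry and uniform phases independent of $z$. Then, almost surely as $N\to\infty$,*

$$D\to 2/\langle C^2\rangle .$$

*(c) Let further cells, with arbitrary tuning and differentiable dynamics, add to (2) an input lying in a fixed subspace of dimension $q$. Compute $\varepsilon$ after projecting out this subspace. Then (4) holds for the Jacobian of the whole network, with $q$ subtracted from the right side.*

The reason is that, without shear, any one wave vector of a cell determines its whole lattice. A single spatial filter can then multiply each cell's tuning curve by a chosen slowly varying function of $z_i$. Filters commute with synaptic summation, so they turn the two translation modes into many other slow modes.

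A homogeneous module has $\langle C^2\rangle=1$, and the theorem recovers its two translation modes. For a heterogeneous module, the theorem makes three predictions.

- **(P1) De-correlation competes with two-dimensional attraction.** If $n_\gamma\le2$ throughout $\Omega'$, then (4) gives $\gamma^2(1-2/D)\le2\eta^2$. In the limit of part (b),
$$\gamma^2\,\big(1-\langle C^2\rangle\big)\le2\eta^2 .$$

- **(P2) Slow modes grow with area.** If $\tilde\mu$ has a square-integrable density, Plancherel's theorem gives
$$\frac{2}{\langle C^2\rangle}\ \ge\ \frac{2\pi\rho^2}{\int|C|^2}\ =\ \frac{\rho^2}{2\pi\int\tilde\mu^2}. \tag{5}$$

- **(P3) Low-dimensional input does not help.** Restoring a two-dimensional attractor requires input of rank at least $(1-\eta^2/\gamma^2)^2D-2$, whether it comes from interneurons, place cells or other modules.

### 2.4 Variability in ellipticity permits an exact four-dimensional attractor

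With shear, two cells can share one wave vector and differ in the other two. This lets the network connect different lattices.

Our constructions use the three-cosine profile and the activation function

$$u_i(x)=2\sum_{j=1}^3\cos\big(K_j\cdot(x+E_ix+\phi_i)\big),\qquad F(u)=u+0.06u^2-0.01u^3. \tag{6}$$

The inputs lie in $[-3,6]$, where $0.37\le F'\le1.12$. Outside a neighborhood of this interval, $F$ is continued as any smooth, increasing, Lipschitz function. Our weights annihilate constants, so a constant may be added to make the rates positive.

Fix $M\ge1$, $h>0$ and a rational number $t\in(0,1/2]$. For $m=1,\dots,M$, independently choose a uniform cube root of unity $\zeta_m$ and a sign $s_m$ that is negative with probability $t$. Set

$$\bar z=h\sum_{s_m=1}\zeta_m,\qquad w=h\sum_{s_m=-1}\zeta_m. \tag{7}$$

Thus $t$ is the share of the variance that is due to shear. Take a finite list of matrices $E$ with exactly this distribution, and give each entry 25 cells, with phases $\phi\in(\tfrac15\Lambda)/\Lambda$.

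Write $\kappa_{ij}=E_i^TK_j$, so that $K_j+\kappa_{ij}$ is the $j$th wave vector of cell $i$. Let $N_{ij}$ be the number of cells $l$ with $\kappa_{lj}=\kappa_{ij}$. We connect cells that share a wave vector:

$$W_{il}=\frac{200}{97}\sum_{j=1}^3\frac{\mathbf 1[\kappa_{ij}=\kappa_{lj}]}{N_{ij}}\cos\big(K_j\cdot(\phi_i-\phi_l)\big),\qquad b=0. \tag{8}$$

**Theorem 3.** *The matrix (8) is symmetric and has norm $100/97$. All states $u(x)$, $x\in\mathbb R^2$, lie on a four-dimensional torus of fixed points. At every point of this torus, the Jacobian has exactly four zero eigenvalues, and all others are real and below $-t^2/3$. The torus is therefore locally exponentially attracting, at a rate bounded below independently of $M$ and $h$.*

*After adding to $W$ a term linear in the velocity, the network has the exact solution $u(x(\cdot))$ along every differentiable path $x(\cdot)$.*

If $hM<1/12$, Theorem 1 shows that every weight matrix holding these cells exactly has a four-dimensional family of fixed points. The dimension is therefore optimal.

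These populations retain the distance code. With $h=\sigma/\sqrt M$ and $M\to\infty$, the variables $z$ and $w$ become independent circular Gaussians. The correlation of the inputs at a lattice displacement $R$ tends to $e^{-\sigma^2|R|^2/4}$. Moreover, the distribution of each wave vector does not depend on $t$. The input correlation is thus identical to that of the shear-free population with $t=0$.

### 2.5 Random populations have four slow modes with shear and a sharp area law without it

**Theorem 4.** *Let cells of the form (6) be sampled independently, with uniform phases independent of $E$.*

*(a) Let $E$ have any nondegenerate Gaussian distribution on $2\times2$ matrices. There is $\gamma_0>0$, depending only on this distribution, with the following property. For every bounded arena and every $\varepsilon_0>0$, almost surely for all large $N$, there is a symmetric $W$ of norm $100/97$ with $\varepsilon\le\varepsilon_0$ and*

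$$n_{\gamma_0}(x)\le4\quad\text{for all }x\in\Omega .$$

*The eigenvalues of $J(x)$ are real and at most $\varepsilon_0$, and at most four exceed $-2\gamma_0$.*

*(b) Let $w=0$, and let $z$ have density proportional to $|1+z|^{-2}$ on a square $S\subset\{|z|\le1/20\}$. Let $\Omega$ be a disc of integer radius $L$, fix $0<\gamma<1/11$, and put $n^*=|S|L^2/(2\pi)$. Almost surely, as $N\to\infty$ and then $L\to\infty$, all networks with bounded $\|W\|$ and $\varepsilon\to0$ satisfy*

$$\max_\Omega n_\gamma\ge(1-o(1))\,n^* ,$$

*and some such networks satisfy*

$$\max_\Omega n_\gamma\le\frac{1+o(1)}{1-11\gamma}\,n^* .$$

The distribution in (b) is uniform in log-spacing and orientation. The two bounds agree as $\gamma\to0$. In physical units, $n^*=8\pi|S|L^2/(3\lambda^2)$.

## 3 Discussion

A CAN can hold heterogeneous grid cells, but in the regime studied here it is not two-dimensional. The distance signal takes two further dimensions. If the lattices differ only by scaling and rotation, a module has as many slow modes as $1/\langle C^2\rangle$ independent homogeneous modules. As $\rho\to\infty$, this effective number of modules diverges unless $\tilde\mu$ has atoms, since $\langle C^2\rangle$ tends to the sum of their squared masses. This gives a dynamical reason for discrete modules that does not assume a particular connectivity.

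Shear provides an alternative. The three phases of each cell must sum to zero. When cells share wave vectors in many combinations, these constraints form a Cauchy functional equation, whose only solutions are affine. The same principle underlies linearity testing [15]. Without shear the constraints for different lattices are independent, and the lattices slide freely against each other.

**Limitations.** The lower bounds concern exactly periodic tuning and linear synaptic summation. They are uninformative when the weights are very large, or when the tuning is so sharp that heterogeneity mixes its harmonics. They also need a margin of several grid spacings, so they do not contradict the toroidal activity seen in small enclosures [4]. The networks we construct are finely tuned, do not obey Dale's law, and may be large. We prove their stability at rest, and not during motion.

**Future directions.** The theory suggests measuring cell-to-cell variability in ellipticity together with spacing and orientation. It also suggests testing whether cells that share one wave vector are preferentially coupled. Whether plasticity can produce the weights (8), and how few cells suffice in Theorem 4(a), remain open.

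**Outlook.** Populations with the same correlation function can place very different demands on the circuit that maintains them. Whether de-correlation can be a stable code for distance depends on how the lattices differ, as well as on how much.

## 4 Materials and Methods

### 4.1 A filter that shifts each harmonic separately

**Lemma 1.** *For each $K\in\Lambda^*$, choose $y_K\in\mathbb R^2$ with $|y_K|\le\rho$. Define*

$$\tilde u_i(x)=\sum_K\hat f_i(K)\,e^{iK\cdot(x+E_ix)}\,e^{iK\cdot E_iy_K},$$

*and define $\tilde r_i$ from $g_i$ in the same way. Then $\tilde e=-\tilde u+W\tilde r+b$ satisfies*

$$\operatorname{avg}_{\Omega'}\big(\|\tilde e\|^2+\|\nabla\tilde e\|^2\big)\le\beta^2\eta^2 .$$

*This remains true if a fixed orthogonal projection is applied to both $e$ and $\tilde e$.*

*Proof.* Let $Y,Y'$ be independent and uniform on the Voronoi hexagon of $\Lambda$, which has circumradius $\lambda/\sqrt3$. Put

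$$B(\kappa)=|\mathbb Ee^{i\kappa\cdot Y}|^2=\mathbb Ee^{i\kappa\cdot(Y-Y')} .$$

Parseval's identity on the hexagon gives $\sum_{K\in\Lambda^*}B(k-K)=1$ for every $k$. Also,

$$1-B(\kappa)\le\mathbb E(\kappa\cdot Y)^2=\tfrac{5}{72}\lambda^2|\kappa|^2\le4|\kappa|^2 .$$

We sharpen this partition of unity by a majority vote, a standard device in polynomial approximation [16]. Let

$$\chi(\kappa)=\mathbb P\big[\operatorname{Binomial}(p-1,B(\kappa))\ge p/2\big].$$

Draw $p-1$ independent points of $\Lambda^*$ from the distribution $B(k-\cdot)$. Then $\chi(k-K)$ is the probability that $K$ wins a strict majority. These events are disjoint, and $K$ fails only if at least $p/2$ draws miss it. Hence

$$\sum_K\chi(k-K)\le1,\qquad 1-\chi(\kappa)\le2^{p-1}(1-B(\kappa))^{p/2}\le\tfrac12(4|\kappa|)^p. \tag{9}$$

Fix a cutoff $K_{\max}$, and let $T$ be the convolution operator that multiplies $e^{ik\cdot x}$ by

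$$\hat T(k)=\sum_{|K|\le K_{\max}}\chi(k-K)\,e^{i(k-K)\cdot y_K}.$$

The function $\chi$ is a polynomial of degree $p-1$ in $B$, with no constant term. So the kernel of $T$ is integrable and supported within distance $\rho+2(p-1)\lambda/\sqrt3$ of the origin. By (9), $|\hat T|\le1$, and for $|K|\le K_{\max}$,

$$|\hat T(K+\kappa)-e^{i\kappa\cdot y_K}|\le2(1-\chi(\kappa))\le\min\{2,(4|\kappa|)^p\}. \tag{10}$$

In particular $\hat T(0)=1$, so $Te=-Tu+WTr+b$.

On $\Omega'$, the functions $Te$ and $\nabla Te=T\nabla e$ depend only on values in $\Omega$. Plancherel's theorem, applied to $\mathbf 1_\Omega e$ and $\mathbf 1_\Omega\nabla e$, gives

$$\|Te\|_{H^1(\Omega')}\le|\Omega|^{1/2}\varepsilon .$$

The difference $Tu_i-\tilde u_i$ is periodic under $(I+E_i)^{-1}\Lambda$. Its period cells have diameter at most $\frac43\cdot2\lambda/\sqrt3$, so those that meet $\Omega'$ lie in $\Omega$. Apply Parseval's identity on these cells, using (10) with $\kappa=E_i^TK$, and the trivial bound 2 for $|K|>K_{\max}$. Since $f_i\in H^1$,

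$$\limsup_{K_{\max}\to\infty}\|Tu-\tilde u\|_{H^1(\Omega')}\le|\Omega|^{1/2}\alpha_f .$$

The same holds for $r$ with $\alpha_g$. The triangle inequality now proves the lemma. An orthogonal projection commutes with $T$ and does not increase norms, which gives the last statement. ∎

### 4.2 Proof of Theorem 1

Take $y_K=y$ for all $K$ in Lemma 1. Then $\tilde u=U(x,y)$ and $\tilde r=F(U(x,y))$, so $\tilde e=V(U(x,y))$. This proves the inequality.

Under the additional hypotheses, $e$ is analytic and vanishes on an open set, hence on the plane. Fix $y$ and $\rho>|y|$, and let $p\to\infty$. Replace $\Omega$ by the disc of radius $2(\rho+2p\lambda/\sqrt3)$, so that $|\Omega|/|\Omega'|=4$. Then $\alpha_f,\alpha_g\to0$, and the mean square of $V(U(\cdot,y))$ over growing discs tends to zero. Each of its components is a finite sum of plane waves, so each vanishes identically. ∎

### 4.3 Proof of Theorem 2

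The counting step compares the trace of an operator with the trace of its square, as in Landau's work on sampling densities [17].

**(a)** For $|\xi|\le\rho$, take $y_0=0$ and $y_K=\xi/\bar K$ for $K\ne0$. Since $|K|\ge1$, we have $|y_K|\le\rho$. Because $E_i$ is multiplication by $z_i$,

$$K\cdot E_iy_K=\operatorname{Re}(\bar Kz_iy_K)=\operatorname{Re}(z_i\xi)$$

for every $K\neq0$. All nonconstant harmonics of cell $i$ are therefore multiplied by the same number.

For $a=1,2$, define $v^{\xi,a}_i(x)=e^{i\operatorname{Re}(z_i\xi)}\partial_au_i(x)$. Almost everywhere, $\partial_a\tilde u_i=v_i^{\xi,a}$ and $\partial_a\tilde r_i=F_i'(u_i)v_i^{\xi,a}$. Hence $\partial_a\tilde e=Jv^{\xi,a}$, and Lemma 1 gives

$$\operatorname{avg}_{\Omega'}\sum_a\|Jv^{\xi,a}\|^2\le\beta^2\eta^2. \tag{11}$$

Let $G(x)=N^{-1}\operatorname{avg}_\xi\sum_av^{\xi,a}(v^{\xi,a})^*$. Its entries are $N^{-1}H(z_i-z_l)\nabla u_i\cdot\nabla u_l$, and $H$ is real. Therefore

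$$\operatorname{avg}_{\Omega'}\operatorname{tr}G=\beta^2,\qquad\operatorname{avg}_{\Omega'}\operatorname{tr}G^2=\beta^4/D .$$

Let $P(x)$ project onto the right singular vectors of $J(x)$ with singular value at most $\gamma$. Since $\|Jv\|\ge\gamma\|(I-P)v\|$, Eq. (11) and the Cauchy–Schwarz inequality give

$$\beta^2\Big(1-\frac{\eta^2}{\gamma^2}\Big)\le\operatorname{avg}_{\Omega'}\operatorname{tr}(PG)\le\big(\operatorname{avg}_{\Omega'}n_\gamma\big)^{1/2}\frac{\beta^2}{\sqrt D}.$$

This is (4).

**(b)** Let $s^2$ be the mean of $|\nabla f|^2$ over a period. Threefold symmetry and the uniform phase imply that, at every $x$,

$$\mathbb E[\nabla u_i\nabla u_i^T\mid z_i]=\tfrac12s^2|1+z_i|^2I .$$

All summands in $\beta^2$ and in the denominator of $D$ are bounded. By the strong laws for averages and for averages over pairs, $\beta^2\to s^2\,\mathbb E|1+z|^2$, and the denominator tends to

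$$\tfrac12s^4\,\mathbb E\big[|1+z|^2|1+z'|^2H(z-z')^2\big].$$

Thus $2/D\to\iint H(z-z')^2\,d\tilde\mu\,d\tilde\mu$. Writing $H^2=H\bar H$ as a double average over the disc shows that this limit is $\langle C^2\rangle$.

**(c)** Let $P_0$ project onto the orthogonal complement of the input subspace, and let $J$ still denote the Jacobian of (2). By the last statement of Lemma 1, part (a) applies to $P_0J$.

At a given position, let $X$ be the slow subspace of $P_0J$, of dimension $n$, and suppose that there are $N'$ further state variables. On $X\oplus\mathbb R^{N'}$, require the image under the full Jacobian to vanish on the further variables and to have no component in the input subspace. These are $N'+q$ linear conditions, so they leave a subspace of dimension at least $n-q$. On it, the full Jacobian maps $(v,v')$ to $(P_0Jv,0)$, whose norm is at most $\gamma\|(v,v')\|$. The min–max principle gives $n_\gamma\ge n-q$. ∎

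### 4.4 Networks built from projections

Write $\kappa_j=E^TK_j$, and note that $\kappa_1+\kappa_2+\kappa_3=0$. Let $\mathbb E$ denote the population average over $(E,\phi)$. The phase may be uniform on $\mathbb R^2/\Lambda$ or on the 25 points of Sec. 2.4. All phase averages below involve frequencies $|K|\le4$, so the two choices give the same values.

Choose finite-dimensional complex spaces $X_1,X_2,X_3$ of bounded functions of $E$. Let $\Pi$ be the orthogonal projection onto

$$\mathcal X=\Big\{2\operatorname{Re}\sum_ja_j(E)e^{iK_j\cdot\phi}:\ a_j\in X_j\Big\},$$

and set $W=\frac{100}{97}\Pi$ and $b=0$. The next lemma is the usual amplitude calculation for hexagonal patterns [18], with amplitudes that depend on $E$.

**Lemma 2.** *Let $u=2\sum_j\cos(K_j\cdot\phi+\psi_j(E))$, where $\sum_j\psi_j=0$. Then $V(u)=-(I-\Pi)u$. The eigenvalues of the Jacobian at $u$ are $-1$ and the eigenvalues of the real quadratic form $-Q/97$, where*

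$$Q(a)=18\sum_j\mathbb E(\operatorname{Re}a_j)^2+12\,\mathbb E\Big(\sum_j\operatorname{Im}a_j\Big)^2. \tag{12}$$

*This form is taken on $a_j\in e^{-i\psi_j}X_j$, with squared norm $\sum_j\mathbb E|a_j|^2$.*

*Proof.* For fixed $E$, the state is a translate in $\phi$ of $f=2\sum_j\cos(K_j\cdot\phi)$. Counting walks on the triangular lattice gives its Fourier coefficients. Those of $f^2$ are $6,2,1,2$ at $0$, $\pm K_j$, $\pm2K_j$ and $K_j-K_l$ ($j\neq l$), respectively. That of $f^3$ at $\pm K_j$ is $15$.

The coefficient of $F(f)$ at $\pm K_j$ is therefore $1+0.12-0.15=0.97$. Hence $WF(u)=\Pi u$, which proves the first claim.

The coefficients of $F'(f)=1+0.12f-0.03f^2$ at the four types of frequency are $0.82$, $0.06$, $-0.03$ and $-0.06$. For $v=2\operatorname{Re}\sum_ja_je^{i(K_j\cdot\phi+\psi_j)}$, averaging over the phase gives $\frac12\mathbb E_\phi v^2=\sum_j|a_j|^2$ and

$$\begin{aligned}\tfrac12\mathbb E_\phi[F'(u)v^2]&=\sum_j\big(0.82|a_j|^2-0.03\operatorname{Re}(a_j^2)\big)+0.06\sum_{j\ne l}\operatorname{Re}(a_ja_l-a_j\bar a_l)\\&=0.97\sum_j|a_j|^2-0.18\sum_j(\operatorname{Re}a_j)^2-0.12\Big(\sum_j\operatorname{Im}a_j\Big)^2 .\end{aligned}$$

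The Jacobian $-I+\frac{100}{97}\Pi F'(u)$ preserves $\mathcal X$ and acts as $-I$ on the quotient. On $\mathcal X$ it is symmetric, with form $-Q/97$. ∎

Let $\Delta=\operatorname{diag}F'(u_i)$. The matrix $\Delta^{1/2}J\Delta^{-1/2}$ is symmetric, and $\Delta^{1/2}$ has condition number at most $\sqrt{1.12/0.37}<2$. Consequently,

$$n_\gamma\le\#\{\text{eigenvalues of }J\text{ above }-2\gamma\}. \tag{13}$$

For a random sample of $N$ cells, we take $\Pi$ to be the orthogonal projection onto the sampled values of $\mathcal X$. The error $\varepsilon$ and the eigenvalues on $\mathcal X$ are then continuous functions of finitely many empirical averages at each position. The averaged functions are continuous in $x$ and have integrable envelopes on bounded sets. By the uniform strong law, $\varepsilon$ and these eigenvalues converge almost surely to the values given by Lemma 2, the eigenvalues uniformly on $\Omega$. Eq. (13) holds for each sample.

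### 4.5 Proof of Theorem 3

Let $X_j$ consist of all functions of $\kappa_j$. Then $\frac{100}{97}\Pi$ is the matrix (8). By Lemma 2, every state with

$$\psi_j=c_j+\kappa_j\cdot y,\qquad c_1+c_2+c_3=0,\qquad y\in\mathbb R^2, \tag{14}$$

is a fixed point. The state $u(x)$ has $c_j=K_j\cdot x$ and $y=x$.

By (7), $\kappa_j=h\sum_m\zeta_m\omega^{js_m}$. Its values affinely span the plane and lie in the lattice $h\mathbb Z[\omega]$. The homomorphism $(c,y)\mapsto\psi \bmod 2\pi$ thus has injective derivative and compact image. Its image is a four-dimensional torus.

It remains to find the gap of the form

$$\mathbb E|\vartheta_1(\kappa_1)+\vartheta_2(\kappa_2)+\vartheta_3(\kappa_3)|^2\quad\text{relative to}\quad\sum_j\mathbb E|\vartheta_j|^2. \tag{15}$$

Such eigenproblems are known in statistics as additive principal components [19].

For each $j$, the vector $(\zeta_m\omega^{js_m})_m$ is uniform on $\{1,\omega,\omega^2\}^M$. An orthonormal basis for its functions is

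$$Y_{j,n}=\prod_m(\zeta_m\omega^{js_m})^{n_m},\qquad n\in\{0,\pm1\}^M .$$

Averaging first over the $\zeta_m$ gives

$$\mathbb E\big[Y_{j,n}\overline{Y_{l,n'}}\big]=\mathbf 1[n=n']\;\mathbb E\,\omega^{(j-l)\sum_mn_ms_m}.$$

On this larger space of functions, (15) therefore splits into $3\times3$ circulant blocks. The block indexed by $n$ has eigenvalues

$$3\,\mathbb P\Big[\sum_mn_ms_m\equiv\nu \pmod 3\Big],\qquad\nu=0,1,2 .$$

There are three cases.

- If $n=0$, the eigenvalues are $3,0,0$.
- If $n$ has one nonzero entry, they are $0$, $3t$ and $3(1-t)$.
- If $n$ has at least two nonzero entries, all are at least $3t^2$. Two terms already give each residue probability at least $t^2$, and adding an independent term cannot lower the smallest probability.

Functions of $\kappa_j$ are symmetric under permutations of the index $m$. The symmetric subspace is invariant under the operator of (15). Within it, the kernel has dimension four: two from $n=0$, one from the indices with a single $+1$, and one from those with a single $-1$. By min–max, the fifth smallest eigenvalue of (15) is at least $3t^2$.

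The fifth smallest eigenvalue of $Q/97$ is therefore at least $\min\{18,36t^2\}/97>t^2/3$. The first four vanish by (14). A compact manifold of equilibria whose transverse eigenvalues are negative is locally exponentially attracting [20].

Finally, we modulate the weights by velocity, following [21]. For a velocity $v$, let $A_v$ act on $\mathcal X$ by multiplying $a_j$ by $i(K_j+\kappa_j)\cdot v$. Then $A_vu(x)=v\cdot\nabla u(x)$. With weights $W+A_vW$, the vector field at $u(x)$ equals $v\cdot\nabla u(x)$, as required. ∎

### 4.6 Proof of Theorem 4

**(a)** For $j\ne l$, the pair $(\kappa_j,\kappa_l)$ is an invertible linear image of $E$. It is therefore a nondegenerate Gaussian vector, with canonical correlations $r_1,r_2<1$. By Mehler's formula, conditional expectation from functions of $\kappa_l$ to functions of $\kappa_j$ has singular values $r_1^mr_2^n$, $m,n\ge0$, and so is compact. The operator of (15) is thus the identity plus a compact operator, and has a gap $\Gamma>0$ above its kernel.

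An element of the kernel is locally integrable and satisfies

$$\vartheta_1(\kappa_1)+\vartheta_2(\kappa_2)+\vartheta_3(-\kappa_1-\kappa_2)=0$$

almost everywhere on $\mathbb R^4$. Differentiate once in $\kappa_1$ and once in $\kappa_2$, in the sense of distributions. This shows that $\vartheta_3$ has zero Hessian and is affine. The same holds for $\vartheta_1$ and $\vartheta_2$, and substitution shows that the kernel is the four-dimensional space (14). Put $\gamma_0=\min\{18,12\Gamma\}/200$.

Let $X_j$ consist of the functions of $\kappa_j$ that are constant on the pieces of a finite partition of the plane. At $u(x)$ we have $\psi_j=(K_j+\kappa_j)\cdot x$, so $e^{-i\psi_j}X_j$ still consists of functions of $\kappa_j$. By Lemma 2 and min–max, all limiting eigenvalues are nonpositive, and all but at most four lie at or below $-\frac{200}{97}\gamma_0$. This holds for every $x$ and every partition.

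The amplitudes of $u(x)$ and $\nabla u(x)$ are square-integrable functions of the $\kappa_j$. Along refining partitions that generate the Borel sets, $(I-\Pi)u$ and $(I-\Pi)\nabla u$ therefore tend to zero at each $x$. By dominated convergence, some partition gives a limiting error below $\varepsilon_0$. Fix it and let $N\to\infty$. The sampling argument of Sec. 4.4 and (13) complete the proof of (a).

**(b), lower bound.** Fix $\tau\in(0,1)$. Take $\rho=(1-\tau)L$, and let $p$ be an even integer nearest to $\sqrt L$. Then $|\Omega|/|\Omega'|$ stays bounded. The profiles contain only frequencies $|K|\le3$, so $\alpha_f,\alpha_g=O(0.6^p)$ and $\eta\to0$. The distribution $\tilde\mu$ is uniform on $S$. Theorem 2 and (5) give

$$\max_\Omega n_\gamma\ge(1-o(1))(1-\tau)^2n^*,$$

and $\tau$ is arbitrary.

**(b), upper bound.** Write $\mu(z)$ for the density of $z$. Let $\Xi$ be the lattice for which the functions $e^{i\operatorname{Re}(z\xi)}$, $\xi\in\Xi$, form the Fourier basis of the square $S$. Take all three spaces $X_j$ equal to

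$$X=\mu^{-1/2}\operatorname{span}\big\{e^{i\operatorname{Re}(z\xi)}:\ \xi\in\Xi,\ |\xi|\le L+\sqrt L\big\}.$$

Counting lattice points gives $2\dim X=(1+o(1))n^*$.

After multiplication by $\mu^{1/2}$, each amplitude of $u(x)$ or $\nabla u(x)$ equals $\varphi(z)e^{i\operatorname{Re}(z\xi)}$, up to a constant of modulus one. Here $|\xi|=|x|\le L$, and $\varphi$ is one of finitely many fixed functions in $L^2(S)$. Write $\xi=\xi_0+\xi_1$, with $\xi_0\in\Xi$ and $\xi_1$ in a fixed compact set. The functions $\varphi e^{i\operatorname{Re}(z\xi_1)}$ form a compact subset of $L^2(S)$, so their Fourier tails beyond radius $\sqrt L/2$ tend to zero uniformly. Hence $\varepsilon\to0$.

To count slow modes, let $Z$ be the pointwise orthogonal projection of $\mathbb C^3$ onto the real subspace $\{\operatorname{Re}a=0,\ \sum_j\operatorname{Im}a_j=0\}$. By (12),

$$Q(a)\ge18\|(I-Z)a\|^2 .$$

Fix $x$ and choose a complex orthonormal basis of each space $e^{-i\psi_j}X$. A basis function $\varphi$ gives two real basis vectors, with $a_j=\varphi$ or $a_j=i\varphi$ and the other components zero. Their values of $\|Za\|^2$ sum to

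$$\tfrac23\mathbb E(\operatorname{Im}\varphi)^2+\tfrac23\mathbb E(\operatorname{Re}\varphi)^2=\tfrac23 .$$

The form $\|Za\|^2$ therefore has trace $2\dim X$.

A unit eigenvector of $Q$ with eigenvalue at most $198\gamma$ has $\|Za\|^2\ge1-11\gamma$. There are thus at most $2\dim X/(1-11\gamma)$ such eigenvalues, at every $x$. Since $198\gamma/97>2\gamma$, the same number bounds the eigenvalues of the sampled Jacobian above $-2\gamma$, for all large $N$. Eq. (13) completes the proof. ∎
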